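\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\def\R{{\cal R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf Exponential lower bounds, tight in fixed dimension, for the proximal-proximal majorization-minimization algorithm in nonconvex tuning-free robust regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many iterations the proximal-proximal majorization-minimization (PPMM) algorithm of Tang, Wang and Jiang can need on a tuning-free robust regression problem with $n$ samples and $p$ features. The regularizer is SCAD, MCP or any folded concave penalty whose smooth concave part starts with a finite nonzero curvature. The convex first stage is assumed to be solved to a sufficient, data dependent accuracy. For $n\geq 24p$, we construct a problem with exactly one d-stationary point on which the algorithm makes arbitrarily little progress during $\frac14(n/(8p))^{2p}$ iterations, whatever the proximal parameters are. The design can be orthogonal and standardized if the regularization parameter satisfies $1300\lambda^{2}p\leq1$. Conversely, for $n\geq24p$, exact subproblems and suitable proximal parameters always yield a d-stationary point within $(en^{2}/p)^{p}$ iterations. Hence the worst case under the best parameters is $\Theta(n^{2p})$ for each fixed $p$. For $p\geq n\geq20$, we show that reaching a d-stationary point can take more than $\frac14(10p/n)^{\lfloor n/20\rfloor}$ iterations. The lower bounds also hold for the DC algorithm and the local linear approximation algorithm.
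\end{abstract}

\section{Introduction}
\label{sec:Introduction}
Sparse estimation in the linear model
\[
b=X\dot{\beta}+\xi,
\]
with a response $b\in\R^{n}$, a design $X\in\R^{n\times p}$ and an error vector $\xi$, is usually carried out by minimizing a regularized loss. For the Lasso \cite{Tibshirani1996}, the right amount of regularization depends on the noise level. The square-root Lasso \cite{BelloniCW2011} removes this dependence. Wang et al.\ \cite{WangPeng} also gained robustness against heavy tails by using the Wilcoxon rank loss $h(X\beta-b)$, where
\[
h(y):=\frac{1}{n(n-1)}\sum_{1\leq i<j\leq n}|y_{i}-y_{j}|.
\]
To reduce the bias of the $\ell_1$ norm, one replaces it by a folded concave regularizer such as the smoothly clipped absolute deviation (SCAD) \cite{Fan2001} or the minimax concave penalty (MCP) \cite{Zhang2010}. This gives the difference-of-convex (DC) problem
\begin{equation}\label{problem}
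\min_{\beta\in\R^{p}}\Big\{g(\beta):=F(\beta)-q_{2}(\beta)\Big\},\qquad F(\beta):=h(X\beta-b)+\lambda\|\beta\|_{1},
\end{equation}
where $\lambda>0$ and $q_{2}$ is convex and smooth.

Tang, Wang and Jiang \cite{TWJ} proposed the proximal-proximal majorization-minimization (PPMM) algorithm for (\ref{problem}). Its first stage minimizes $F$. Its second stage repeatedly linearizes $q_{2}$, adds two proximal terms and solves the resulting convex problem. Their Theorem 4.2 states that cluster points are d-stationary. Their Theorem 4.3 gives finite, linear or sublinear convergence according to the Kurdyka-{\L}ojasiewicz (KL) exponent. These rates contain unspecified constants and apply only from an unspecified iteration on. Since the algorithm is fast in their experiments, one may ask whether the rates can be improved to a polynomial iteration bound, at least for well conditioned designs.

Statistical theory lends some support to this hope. Under stochastic assumptions and for strong signals, very few steps of the local linear approximation (LLA) algorithm \cite{Zouli2008} suffice for oracle properties \cite{FanXueZou2014,PanSunZhou2021,WangPeng}. For arbitrary data less is known. The DC algorithm terminates finitely on polyhedral DC programs \cite{PhamLe1997}. Abbaszadehpeivasti et al.\ \cite{AKZ} proved an $O(1/\sqrt{k})$ bound on its stationarity residual when one component is smooth, and showed that it is tight; see also Gratton and Toint \cite{GrattonToint2026}. The example in \cite{AKZ} has a number of pieces proportional to the number of iterations, so it does not exclude a bound polynomial in the problem size. Exponential examples are known for the Lasso path \cite{MairalYu2012} and the $k$-means method \cite{Vattani2011}, and finding a KKT point of a box constrained quadratic program is CLS-complete \cite{FGHS2024}. To our knowledge, no superpolynomial lower bound has been published for the PPMM, DC or LLA algorithm on (\ref{problem}).

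Our main contribution is to determine the order of the worst case in fixed dimension. Fix a regularizer satisfying Assumption \ref{assump} below, for example SCAD or MCP. Let $T(n,p)$ be the least integer with the following property: for all data and every minimizer of $F$ as the initial point, some choice of the proximal parameters makes the second stage reach a d-stationary point within $T(n,p)$ iterations. Theorems \ref{thm-upper} and \ref{thm-low} give
\begin{equation}\label{main}
\frac14\Big(\frac{n}{8p}\Big)^{2p}\leq T(n,p)\leq\Big(\frac{en^{2}}{p}\Big)^{p},\qquad n\geq24p.
\end{equation}
Thus $T(n,p)=\Theta(n^{2p})$ for fixed $p$. This is also the order of the largest possible number of linear pieces of $F$. A single instance gives the lower bound for all proximal parameters, and it has exactly one d-stationary point. Moreover, $X^{T}X/n$ can be any prescribed symmetric matrix with eigenvalues at least $1300\lambda^{2}p$. For $\lambda$ of the usual order $\sqrt{\log p/n}$, this admits $X^{T}X=nI_{p}$ whenever $p\log p$ is below a small multiple of $n$. For $p\geq n\geq20$, Theorem \ref{thm-high} gives the lower bound $\frac14(10p/n)^{\lfloor n/20\rfloor}$.

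These are worst-case results. The response is constructed rather than sampled, and the first stage must be solved to a positive tolerance that depends on the instance. The bounds concern progress towards a d-stationary point. They do not concern the time at which a residual test with a fixed tolerance is passed.

The construction makes the loss cancel the curvature of the regularizer along a zigzag curve. Approximating a quadratic by repeated folding is an idea of Ben-Tal and Nemirovski \cite{BenTalN2001} and of Yarotsky \cite{Yarotsky2017}. The closest geometric work is that of R\"orig, Witte and Ziegler \cite{RWZ2009}. They nested zigzags in a hyperplane arrangement to obtain $d$-dimensional zonotopes with $n$ zones and a planar section with $\Omega(n^{d-1})$ vertices. Lemma \ref{lemma-parabola} below is a version of their zigzag which produces a parabola. We realize it with quadratically many kinks in the number of observations, and we combine it with an energy estimate in which the proximal terms play no role.

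Section \ref{sec:Preliminaries} describes the regularizers and the algorithms. Section \ref{sec:upper} contains the upper bound and Section \ref{sec:lower} the lower bounds. We conclude in Section \ref{sec:Conclusion}.

\subsection{Additional notations}
We write $\|\cdot\|$ for the Euclidean norm and $\dist$ for the corresponding distance. The vector of ones is $\one$ and the first unit vector is $e_{1}$. For $t\in\R$, let $t_{+}=\max\{t,0\}$ and $t_{-}=\max\{-t,0\}$. For symmetric matrices, $A\succeq A'$ means that $A-A'$ is positive semidefinite. For a vector $y$ of any length, let $G(y):=\sum_{i<j}|y_{i}-y_{j}|$. Thus $G$ is a seminorm and $h=G/(n(n-1))$ on $\R^{n}$.

\section{Preliminaries}
\label{sec:Preliminaries}
In this section, we specify the regularizers and isolate the one property of the PPMM algorithm that the lower bounds use. The following assumption is in force throughout.

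\begin{assumption}\label{assump}
We have $q_{2}(\beta)=\sum_{j=1}^{p}\psi(\beta_{j})$, where $\psi$ is even, convex and continuously differentiable, $\psi(0)=0$ and $|\psi'|\leq\lambda$. There exist $t_{0}\geq0$ and $\kappa>0$ such that $\psi'=0$ on $[0,t_{0}]$ and $\psi'(t_{0}+t)=2\kappa t+o(t)$ as $t\downarrow0$.
\end{assumption}

For $t\geq0$, SCAD has $\psi'(t)=\min\{\lambda,(t-\lambda)_{+}/(a-1)\}$ with $a>2$, MCP has $\psi'(t)=\min\{\lambda,t/a\}$ with $a>1$, and the logarithmic penalty has $\psi'(t)=\lambda t/(a+t)$ with $a>0$. All three satisfy the assumption. Note that the regularizer $\lambda\|\beta\|_1-q_2(\beta)$ is nonnegative.

For $\tilde\beta\in\R^{p}$, define the convex polyhedral function
\[
S(\beta;\tilde\beta):=F(\beta)-q_{2}(\tilde\beta)-\langle\nabla q_{2}(\tilde\beta),\beta-\tilde\beta\rangle .
\]
We have $S(\cdot;\tilde\beta)\geq g\geq0$ and $S(\tilde\beta;\tilde\beta)=g(\tilde\beta)$. In particular, $S(\cdot;\tilde\beta)$ attains its minimum. The point $\tilde\beta$ is d-stationary if all directional derivatives of $g$ at $\tilde\beta$ are nonnegative. Since $g$ and $S(\cdot;\tilde\beta)$ have the same directional derivatives there, this holds if and only if $\tilde\beta$ minimizes $S(\cdot;\tilde\beta)$.

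We recall the PPMM algorithm in the inexact form analyzed in Section 4.3 of \cite{TWJ}.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{\noindent{\bf Algorithm 1 (PPMM \cite{TWJ}):}
\begin{description}
\item[Stage 1:] Compute an approximate minimizer $\beta^{0}$ of $F$.
\item[Stage 2:] For $k=0,1,\ldots$, choose $\tau_{k},\iota_{k}>0$ and let $\beta^{k+1}$ minimize
\begin{align*}
f_{k}(\beta):={}&h(X\beta-b+r^{k+1})+\lambda\|\beta\|_{1}-q_{2}(\beta^{k})-\langle\nabla q_{2}(\beta^{k}),\beta-\beta^{k}\rangle\\
&+\frac{\tau_{k}}{2}\|\beta-\beta^{k}\|^{2}+\frac{\iota_{k}}{2}\|X(\beta-\beta^{k})+r^{k+1}\|^{2},
\end{align*}
where the residual $r^{k+1}\in\R^n$ of the inner solver satisfies
\begin{equation}\label{inexact}
2h(r^{k+1})+\iota_{k}\|r^{k+1}\|^{2}\leq\frac{\iota_{k}}{2}\|X(\beta^{k+1}-\beta^{k})\|^{2}.
\end{equation}
\end{description}}}
\bigskip

The subproblem is solved exactly if $r^{k+1}=0$. In \cite{TWJ} the proximal parameters are strictly decreasing. The upper bound below respects this restriction, and the lower bounds do not need it.

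\begin{definition}
We call $\tilde\beta\to\beta$ a majorization-minimization (MM) step if
\begin{equation}\label{MM}
F(\beta)-F(\tilde\beta)\leq\sum_{j=1}^{p}\psi'(|\tilde\beta_{j}|)\big(|\beta_{j}|-|\tilde\beta_{j}|\big).
\end{equation}
A sequence $\{\beta^k\}$ is an MM sequence if every $\beta^{k}\to\beta^{k+1}$ is an MM step.
\end{definition}

The LLA algorithm minimizes the left side of (\ref{MM}) minus the right side, so it generates an MM sequence. The next lemma covers Algorithm 1 and the DC algorithm, in which $\beta^{k+1}$ minimizes $S(\cdot;\beta^{k})$. Denote $D(t',t):=\psi(t')-\psi(t)-\psi'(t)(t'-t)\geq0$.

\begin{lemma}\label{lemma-MM}
The following statements hold.
\begin{enumerate}[(a)]
\item If $S(\beta;\tilde\beta)\leq g(\tilde\beta)$, then $\tilde\beta\to\beta$ is an MM step.
\item If $\tilde\beta\to\beta$ is an MM step, then so is $\tilde\beta\to\beta'$ for every $\beta'$ on the segment $[\tilde\beta,\beta]$.
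\item If $\tilde\beta\to\beta$ is an MM step, then $g(\tilde\beta)-g(\beta)\geq D(|\beta_{1}|,|\tilde\beta_{1}|)$.
\item Stage 2 of Algorithm 1 generates an MM sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\psi'(\tilde\beta_{j})(\beta_{j}-\tilde\beta_{j})\leq\psi'(|\tilde\beta_{j}|)(|\beta_{j}|-|\tilde\beta_{j}|)$. Since $\psi'\leq\lambda$, the left side of (\ref{MM}) minus the right side is convex in $\beta$. It vanishes at $\tilde\beta$, which gives (b). Inequality (\ref{MM}) is equivalent to $g(\tilde\beta)-g(\beta)\geq\sum_{j}D(|\beta_{j}|,|\tilde\beta_{j}|)$, which gives (c).

For (d), write $r=r^{k+1}$ and $\Delta=\beta^{k+1}-\beta^{k}$. The function $f_{k}-\frac{\iota_{k}}{2}\|X\cdot\|^{2}$ is convex and $\beta^{k+1}$ minimizes $f_{k}$. Hence $f_{k}(\beta^{k})\geq f_{k}(\beta^{k+1})+\frac{\iota_{k}}{2}\|X\Delta\|^{2}$. As $h$ is a seminorm,
\[
f_{k}(\beta^{k})\leq g(\beta^{k})+h(r)+\frac{\iota_{k}}{2}\|r\|^{2},\qquad f_{k}(\beta^{k+1})\geq S(\beta^{k+1};\beta^{k})-h(r).
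\]
Together with (\ref{inexact}), these inequalities yield $S(\beta^{k+1};\beta^{k})\leq g(\beta^{k})$, and (a) applies.
\end{proof}

\section{The upper bound for the PPMM algorithm}
\label{sec:upper}
The upper bound is a counting version of the finite termination argument for polyhedral DC programs \cite{PhamLe1997}. The proximal terms are handled by the exact regularization of linear programs \cite{MangasarianMeyer1979}.

Let $\nu:=n(n-1)/2+p$. Consider the $\nu$ affine functions $(X\beta-b)_{i}-(X\beta-b)_{j}$, $i<j$, and $\beta_{1},\ldots,\beta_{p}$. A \emph{face} is a nonempty set obtained by prescribing a sign in $\{-,0,+\}$ for each of them. Every face is convex and relatively open, and $F$ is affine on it.

\begin{theorem}\label{thm-upper}
For all data $(X,b)$ and every $\beta^{0}\in\R^{p}$, the following statements hold.
\begin{enumerate}[(a)]
\item There is a strictly decreasing positive sequence $\tau_{k}=\iota_{k}$ for which Stage 2, with exact subproblems, reaches a d-stationary point within $(2e\nu/p)^{p}$ iterations. This number is at most $(en^{2}/p)^{p}$ if $n\geq2p$.
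\item With a suitable choice of minimizers, the DC algorithm reaches a d-stationary point within $(3np)^{n}$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a run of the DC algorithm, stopped at its first d-stationary point. Each step satisfies $g(\beta^{k+1})\leq S(\beta^{k+1};\beta^{k})<g(\beta^{k})$. Suppose that $\beta^{i}$ and $\beta^{k+1}$ lie in the same face for some $i\leq k$. On this face $S(\cdot;\beta^{k})$ is affine and is minimized at a relative interior point, so it is constant. Then
\[
g(\beta^{i})\leq S(\beta^{i};\beta^{k})=S(\beta^{k+1};\beta^{k})<g(\beta^{k})\leq g(\beta^{i}),
\]
which is impossible. Hence no face is visited twice.

(a) Let $\varphi(\nu,p)$ be the largest number of faces defined by $\nu$ affine functions on $\R^{p}$. An additional function either leaves a face intact or cuts it into three, one of which lies in its zero hyperplane. Therefore $\varphi(\nu,p)\leq\varphi(\nu-1,p)+2\varphi(\nu-1,p-1)$. By induction, $\varphi(\nu,p)\leq\sum_{i=0}^{p}2^{i}\binom{\nu}{i}$, which is at most $(2e\nu/p)^{p}$ as $\nu\geq p$.

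It remains to show that an exact PPMM step with a small $\tau_{k}=\iota_{k}$ is a step of the DC algorithm. Write $S=S(\cdot;\beta^{k})$ and $Q(\beta)=\frac12\|\beta-\beta^{k}\|^{2}+\frac12\|X(\beta-\beta^{k})\|^{2}$. Let $\bar\beta$ minimize $Q$ over the set of minimizers of $S$. Since $S$ is polyhedral, the normal cone of this set at $\bar\beta$ is generated by $\partial S(\bar\beta)$, and this cone contains $-\nabla Q(\bar\beta)$. As $\partial S(\bar\beta)$ is convex and contains $0$, we get $-\tau_{k}\nabla Q(\bar\beta)\in\partial S(\bar\beta)$ for all small $\tau_{k}>0$. Then $\bar\beta$ is the unique minimizer of $f_{k}=S+\tau_{k}Q$.

(b) Take a minimizer $\bar\beta$ of $S(\cdot;\beta^{k})$ and a closed orthant containing it. Minimizing $S(\cdot;\beta^{k})$ over this orthant subject to $X\beta=X\bar\beta$ is a linear program in standard form with $n$ equations. So $\beta^{k+1}$ can be chosen with at most $n$ nonzero entries. Such vectors have at most $(2p+1)^{n}$ sign patterns, and the $n$ residuals have at most $n^{n}$ weak orderings. Hence these vectors lie in at most $(3np)^{n}$ faces.
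\end{proof}

\section{The lower bounds for the PPMM algorithm}
\label{sec:lower}
In this section, we construct the slow instances. Firstly, we give a convex polyhedral function whose minimum over all variables but the first is extremely close to a parabola. Secondly, we show that MM sequences are slow if $F$ contains a scaled and tilted copy of it. Thirdly, we realize such a copy by regression data.

\subsection{The polyhedral approximation of a parabola}
Let $E(x):=d(1-d)$ with $d=\dist(x,\mathbb{Z})$. Then $0\leq E\leq\frac14$, and $P(x):=x^{2}+E(x)$ is the piecewise linear interpolant of $x^{2}$ at the integers. For an integer $M\geq3$, define
\[
P_{M}(x):=\sum_{i=0}^{M-1}|x-i|+(M-1)x-\frac{M(M-1)}{2}.
\]
We have $P_{M}(0)=0$, and the slope of $P_M$ on $(i,i+1)$ is $2i+1$ for $-1\leq i\leq M-1$. Hence $P_{M}=P$ on $[-1,M]$, and no slope of $P_{M}$ exceeds $2M-1$. For an integer $s\geq1$, put $\Lambda:=M-\frac12$, $w_{j}:=4(2\Lambda)^{-2j}$ and
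\begin{equation}\label{H0}
H_{0}(z):=\sum_{j=1}^{s-1}\frac{w_{j}}{2}\Big[P_{M}\Big(\Lambda z_{j}+\frac{z_{j+1}}{2}\Big)+P_{M}\Big(\Lambda z_{j}-\frac{z_{j+1}}{2}\Big)-z_{j+1}\Big]+w_{s}P_{M}(\Lambda z_{s}).
\end{equation}

\begin{lemma}\label{lemma-parabola}
Let $\varepsilon=(2M-1)^{-s}$. The function $H_{0}$ is convex, $H_{0}(0)=0$, and $H_{0}(z)\geq z_{1}^{2}$ on $[0,1]^{s}$. For each $t\in[0,1]$ there is $z\in[0,1]^{s}$ with $z_{1}=t$ and $H_{0}(z)\leq t^{2}+\varepsilon^{2}$. The first component of every subgradient of $H_{0}$ is at most $2$.
\end{lemma}
\begin{proof}
Convexity and $H_0(0)=0$ are clear. The last claim follows from $w_{1}\Lambda(2M-1)=2$.

The function equal to $d(1-d)$ on $[0,\frac12]$ and to $\frac14$ afterwards is concave and nondecreasing, and it vanishes at $0$. Since $\dist(\cdot,\mathbb{Z})$ is even and subadditive, so is $E$. Therefore
\[
\mathcal{E}(x,y):=E(x+y/2)+E(x-y/2)-E(y)\geq0 .
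\]
If $y=2\dist(x,\mathbb{Z})$, then one of the numbers $x\pm y/2$ is an integer and the other differs from it by $y$. In this case $\mathcal{E}(x,y)=0$. For $y\in[0,1]$ we have $E(y)=y-y^{2}$, and thus
\[
P(x+y/2)+P(x-y/2)-y=2x^{2}-\frac{y^{2}}{2}+\mathcal{E}(x,y).
\]
Let $z\in[0,1]^{s}$. All arguments of $P_M$ in (\ref{H0}) lie in $[-\frac12,M]$. Since $w_{1}\Lambda^{2}=1$ and $w_{j}/4=w_{j+1}\Lambda^{2}$, the quadratic terms telescope and
\[
H_{0}(z)=z_{1}^{2}+\sum_{j=1}^{s-1}\frac{w_{j}}{2}\,\mathcal{E}(\Lambda z_{j},z_{j+1})+w_{s}E(\Lambda z_{s})\geq z_{1}^{2}.
\]
Choose $z_{1}=t$ and $z_{j+1}=2\dist(\Lambda z_{j},\mathbb{Z})$. Then the sum vanishes and the last term is at most $w_{s}/4=\varepsilon^{2}$.
\end{proof}

We shall use this approximation in the following form.

\begin{definition}\label{def-valley}
Let $0<\varepsilon<\frac14$. An $\varepsilon$-valley consists of a polytope $B\subseteq[0,1]^{p}$ and a convex function $H:\R^{p}\to\R$ such that
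\begin{enumerate}[(i)]
\item $H(z)\geq z_{1}^{2}+8\dist(z,B)$ whenever $|z_{1}|\leq1$;
\item for each $t\in[0,1]$ there is $\gamma(t)\in B$ with first component $t$ and $H(\gamma(t))\leq t^{2}+\varepsilon^{2}$, and moreover $H(\gamma(0))=0$.
\end{enumerate}
\end{definition}

\subsection{The passage of an MM sequence through a valley}
Fix an $\varepsilon$-valley. For a small $\ell>0$, put $\delta:=\ell^{3/2}$ and $\zeta:=\ell^{3}$, and introduce coordinates $z$ by
\begin{equation}\label{coordinates}
\beta(z):=\big(t_{0}+\ell(2+z_{1}),\ \delta z_{2},\ \ldots,\ \delta z_{p}\big).
\end{equation}
From now on, $o(\cdot)$ and $O(\cdot)$ refer to $\ell\downarrow0$, with $n$, $p$, the regularizer and the valley fixed. Suppose that for every small $\ell$ we have data $(X,b)$ and a constant $C_{\ell}$ such that
\begin{equation}\label{embedding}
F(\beta(z))\geq C_{\ell}+\kappa\ell^{2}\big[H(z)+(4-3\varepsilon)z_{1}\big]\ \mbox{ if }|z_{1}|\leq1,\ \mbox{ with equality if }z\in B.
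\end{equation}

\begin{lemma}\label{lemma-slow}
Assume (\ref{embedding}), and let $\mathcal{Z}$ be a fixed bounded subset of $\{z\,|-1\leq z_{1}\leq1-\varepsilon\}$. The following statements hold for all sufficiently small $\ell$.
\begin{enumerate}[(a)]
\item No point $\beta(z)$ with $z\in\mathcal{Z}$ is d-stationary.
\item Every MM sequence $\beta^{k}=\beta(z^{k})$ with $F(\beta^{0})\leq\min F+\zeta$ satisfies
\[
z^{k}\in U:=\{z\ |\ z_{1}<1-\varepsilon,\ \dist(z,B)<1/2\},\qquad 0\leq k\leq\frac{1}{4\varepsilon}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Denote
\[
\hat F(z):=\frac{F(\beta(z))-C_{\ell}}{\kappa\ell^{2}},\qquad\hat q(z):=\frac{q_{2}(\beta(z))}{\kappa\ell^{2}}-4,\qquad\hat g:=\hat F-\hat q.
\]
By Assumption \ref{assump}, $\psi'(t)=O(|t|)$ as $t\to0$. So the coordinates $j\geq2$ contribute $O(\delta^{2}/\ell^{2})=O(\ell)$ to $\hat q$ and $\nabla\hat q$ on bounded sets. The expansion of $\psi'$ at $t_{0}$ then gives
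\begin{equation}\label{qlimit}
\hat q(z)=z_{1}^{2}+4z_{1}+o(1),\qquad\nabla\hat q(z)=(2z_{1}+4)e_{1}+o(1),
\end{equation}
uniformly on bounded subsets of the slab $\{|z_{1}|\leq1\}$. Consequently, uniformly on such sets and in $t\in[0,1]$,
\begin{equation}\label{glimit}
\hat g(z)\geq8\dist(z,B)-3\varepsilon z_{1}-o(1),\qquad\hat g(\gamma(t))\leq\varepsilon^{2}-3\varepsilon t+o(1).
\end{equation}

(a) Let $z\in\mathcal{Z}$, $\varrho=(z_{1})_{-}$ and $z'=\gamma((z_{1})_{+}+\varepsilon)$. Then $z'_{1}-z_{1}=\varepsilon+\varrho$ and $\varrho\leq\min\{1,\dist(z,B)\}$. By (\ref{qlimit}) and (\ref{glimit}),
\begin{align*}
\hat F(z')-\hat F(z)-\langle\nabla\hat q(z),z'-z\rangle&=\hat g(z')-\hat g(z)+(\varepsilon+\varrho)^{2}+o(1)\\
&\leq\varepsilon^{2}-3\varepsilon(\varepsilon+\varrho)-8\varrho+(\varepsilon+\varrho)^{2}+o(1)\\
&\leq-\varepsilon^{2}+o(1).
\end{align*}
Hence $\beta(z)$ does not minimize $S(\cdot;\beta(z))$.

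(b) We first locate $z^{0}$. Since $\dist(z,B)\geq(z_{1})_{-}$, on the slab we have
\[
\hat F(z)\geq(4-3\varepsilon)z_{1}+8\dist(z,B)\geq3|z_{1}|+\dist(z,B).
\]
Also $\hat F(\gamma(0))=0$, so $\hat F(z^{0})\leq\zeta/(\kappa\ell^{2})=o(1)$. By convexity, the same upper bound holds on the segment $[\gamma(0),z^{0}]$, which therefore cannot meet $\{|z_{1}|=1\}$. It follows that $z_{1}^{0}=o(1)$ and $\dist(z^{0},B)=o(1)$. In particular, $z^{0}\in U$ and $\hat g(z^{0})\leq o(1)$.

Suppose that $k\leq1/(4\varepsilon)$ is the first index with $z^{k}\notin U$. By Lemma \ref{lemma-MM}(b), we may shorten the last step so that $z^{k}$ lies on the boundary of $U$. The closure of $U$ is a bounded subset of the slab, and $\beta_{1}>0$ there. Lemma \ref{lemma-MM}(c) and (\ref{qlimit}) give
\[
\hat g(z^{i})-\hat g(z^{i+1})\geq(z_{1}^{i+1}-z_{1}^{i})^{2}-o(1),\qquad 0\leq i<k.
\]
The number of these inequalities is bounded independently of $\ell$. Summing them and using the Cauchy-Schwarz inequality and (\ref{glimit}), we obtain
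\[
\frac{(z_{1}^{k})^{2}}{k}+8\dist(z^{k},B)\leq3\varepsilon z_{1}^{k}+o(1),
\]
with an error term that does not depend on the sequence. For small $\ell$ this forces $\dist(z^{k},B)<1/2$, so $z_{1}^{k}=1-\varepsilon$. Then $(1-\varepsilon)/k\leq3\varepsilon+o(1)$. This contradicts $(1-\varepsilon)/k\geq4\varepsilon(1-\varepsilon)>3\varepsilon$.
\end{proof}

\subsection{The construction of the data}
The rank loss couples all pairs of observations with equal weights. The next lemma shows that blocks of observations can nevertheless be decoupled on a bounded set. One extra block supplies a linear term and adjusts the Gram matrix.

\begin{lemma}\label{lemma-data}
Let $y^{i}:\R^{p}\to\R^{n_{i}}$, $i=1,\ldots,L$, be affine maps with $n_{0}:=n-\sum_{i=1}^{L}n_{i}\geq2$. Let $A_{i}$ be the linear part of $y^{i}$ with its column means subtracted. Let $v\in\R^{p}$, let $\Gamma\succeq0$ have rank at most $n_{0}-2$, and let $\Omega\subseteq\R^{p}$ be bounded. Then there exist $X\in\R^{n\times p}$, $b\in\R^{n}$ and a constant $C$ such that
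\[
X^{T}\one=0,\qquad X^{T}X=\sum_{i=1}^{L}A_{i}^{T}A_{i}+\frac{3vv^{T}}{n_{0}(n_{0}^{2}-1)}+\Gamma,
\]
and $G(X\beta-b)\geq C+\sum_{i=1}^{L}G(y^{i}(\beta))+\langle v,\beta\rangle$ for all $\beta$, with equality on $\Omega$.
\end{lemma}
\begin{proof}
Subtracting the mean of a vector does not change $G$. So we may assume that the entries of each $y^{i}(\beta)$ sum to zero. Define $\omega\in\R^{n_{0}}$ by $\omega_{j}=2j-n_{0}-1$. Then $\langle\omega,\one\rangle=0$ and $\|\omega\|^{2}=n_{0}(n_{0}^{2}-1)/3$. Moreover, $G(y)\geq\langle\omega,y\rangle$, with equality if the entries of $y$ are nondecreasing. Choose $Z\in\R^{n_{0}\times p}$ with $Z^{T}Z=\Gamma$ and with columns orthogonal to $\one$ and $\omega$. Set
\[
y^{0}(\beta):=R\,\omega+\frac{\langle v,\beta\rangle}{\|\omega\|^{2}}\,\omega+Z\beta .
\]
Its entries sum to zero. We have $G(y^{0}(\beta))\geq R\|\omega\|^{2}+\langle v,\beta\rangle$, with equality on $\Omega$ if $R$ is large.

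Let $X\beta-b$ be the concatenation of the vectors $y^{i}(\beta)+iR'\one$, $i=0,\ldots,L$. Consider the contribution to $G$ of the pairs between two blocks $i<i'$. Dropping the absolute values shows that it is at least the constant $n_{i}n_{i'}(i'-i)R'$. Equality holds on $\Omega$ if $R'$ is large. This proves the claim on $G$. The formulas for $X^{T}\one$ and $X^{T}X$ follow block by block.
\end{proof}

Two kinds of blocks are needed. Since $|x|=G(x,0)$, each of $|x|$, $x_{+}$ and $x_{-}$ costs two observations, up to a linear term. Furthermore, each integer in $[0,m^{2}-1]$ has a unique expansion with two digits in base $m$, so
\begin{equation}\label{vernier}
G\big(x,x-1,\ldots,x-m+1,\ 0,m,\ldots,(m-1)m\big)=\sum_{i=0}^{m^{2}-1}|x-i|+\mbox{constant}.
\end{equation}
Thus $P_{M}$ with $M=m^{2}$ costs only $2m$ observations. This is the source of the exponent $2p$. Positive weights are free, because $G$ is positively homogeneous.

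\subsection{The complexity analysis for $n\geq24p$}
Now we are in a position to prove the main result.

\begin{theorem}\label{thm-low}
Let $n\geq24p$, $m=\lfloor n/(8p)\rfloor$ and
\[
N:=\frac14(2m^{2}-1)^{p}\geq\frac14\Big(\frac{n}{8p}\Big)^{2p}.
\]
Let $\Sigma\succeq1300\lambda^{2}pI_{p}$ and $\eta\in(0,1)$. There exist $\zeta>0$ and data $(X,b)$ with $X^{T}\one=0$ and $X^{T}X=n\Sigma$ such that the following statements hold.
\begin{enumerate}[(a)]
\item The problem (\ref{problem}) has exactly one d-stationary point $\beta^{*}$, which is its global minimizer.
\item Every MM sequence with $F(\beta^{0})\leq\min F+\zeta$ satisfies, for all $k\leq N$,
\[
\|\beta^{k}-\beta^{0}\|\leq\eta,\quad\|\beta^{k}-\beta^{*}\|\geq1-\eta,\quad g(\beta^{k})-g(\beta^{*})\geq(1-\eta)\big(g(\beta^{0})-g(\beta^{*})\big).
\]
\end{enumerate}
In particular, (b) applies to Algorithm 1 with arbitrary proximal parameters.
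\end{theorem}
\begin{proof}
Since $m\geq3$, we have $m\geq3n/(32p)$ and $2m^{2}-1\geq\frac{17}{9}m^{2}\geq(n/(8p))^{2}$. This gives the bound on $N$. We divide the rest of the proof into four steps, in which $\ell$ is sufficiently small.

\medskip\noindent{\bf Step 1 (the valley).} Take $s=p$, $M=m^{2}$, $\varepsilon=(2M-1)^{-p}$ and $B=[0,1]^{p}$, so that $N=1/(4\varepsilon)$. The function $H_{0}(z)-z_{1}^{2}$ is nonnegative on $B$ and Lipschitz continuous on the slab $\{|z_{1}|\leq1\}$. Let $K$ be its Lipschitz constant plus $8$, and define
\[
H^{\circ}(z):=H_{0}(z)+K(z_{1})_{-}+K\sum_{j\geq2}(z_{j}-1)_{+},\qquad H(z):=H^{\circ}(z)+K\sum_{j\geq2}(z_{j})_{-}.
\]
On the slab, $H-H_{0}\geq K\dist(\cdot,B)$, and $H=H_0$ on $B$. By Lemma \ref{lemma-parabola}, $(B,H)$ is an $\varepsilon$-valley. In the coordinates (\ref{coordinates}), put
\begin{equation}\label{Phi}
\Phi(\beta(z)):=\kappa\ell^{2}\big[H^{\circ}(z)+(4-3\varepsilon)z_{1}\big].
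\end{equation}
As a function of $\beta$, $\Phi$ has Lipschitz constant $O(\ell^{2}/\delta)=o(1)$.

\medskip\noindent{\bf Step 2 (the data).} We add a function $W$ which cancels the slope of the $\ell_{1}$ norm on the valley and confines the d-stationary points. Put $\alpha_{j}:=3p+1-2j$. Define $\beta^{*}$ by
\[
\beta_{1}^{*}:=t_{0}+1,\qquad\beta_{j}^{*}:=\delta\alpha_{j}(p+1-j),\quad j\geq2 .
\]
With $u_{j}:=(\beta_{j}^{*}-\beta_{j})/\alpha_{j}$, let
\[
W(\beta):=\lambda\Big(2p\sum_{j=1}^{p}|u_{j}|+\sum_{i<j}|u_{i}-u_{j}|\Big).
\]
Dropping the absolute values gives
\begin{equation}\label{Wbound}
W(\beta)\geq\lambda\sum_{j}\alpha_{j}u_{j}=\lambda\langle\one,\beta^{*}-\beta\rangle,\ \mbox{ with equality if }u_{1}\geq\cdots\geq u_{p}\geq0.
\end{equation}
For $z\in B$ we have $u_{1}=1/\alpha_{1}+o(1)$ and $u_{j}=\delta(p+1-j-z_{j}/\alpha_{j})$ for $j\geq2$. So equality holds on $\beta(B)$. It also holds at $\beta=0$.

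The function $n(n-1)W$ equals $G$ of a block with $3mp$ entries, namely $2mp$ zeros and $m$ copies of $\lambda n(n-1)u_{j}/m^{2}$ for each $j$. The linear part of this block has orthogonal columns. As $\alpha_j>p$, their squared norms are at most
\[
\frac{\lambda^{2}n^{4}}{m^{3}p^{2}}\leq\Big(\frac{32}{3}\Big)^{3}\lambda^{2}pn<1214\lambda^{2}pn .
\]
Subtracting the column means can only decrease its Gram matrix in the semidefinite order.

By (\ref{H0}) and (\ref{vernier}), the function $n(n-1)\Phi$ is represented by $2p-1$ blocks of size $2m$, $p$ blocks of size $2$, a linear term $\langle v,\beta\rangle$ and a constant. The linear parts of these blocks and the vector $v$ are $O(\ell^{2}/\delta)=o(1)$. In total we have used $7mp-2m+2p$ observations, so $n_{0}\geq mp+2m-2p\geq p+2$. Moreover,
\[
\Gamma:=n\Sigma-\sum_{i}A_{i}^{T}A_{i}-\frac{3vv^{T}}{n_{0}(n_{0}^{2}-1)}\succeq0 .
\]
Lemma \ref{lemma-data} with $\Omega=\{\beta\,|\,\|\beta\|_{1}\leq4(t_{0}+1)\}$ yields data with $X^{T}\one=0$, $X^{T}X=n\Sigma$ and
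\begin{equation}\label{loss}
\mathcal{L}(\beta):=h(X\beta-b)\geq C+W(\beta)+\Phi(\beta),\ \mbox{ with equality on }\Omega ,
\end{equation}
for some constant $C$. On the slab, (\ref{Wbound}) gives
\[
W(\beta(z))+\lambda\|\beta(z)\|_{1}\geq\lambda\langle\one,\beta^{*}\rangle+2\lambda\delta\sum_{j\geq2}(z_{j})_{-},
\]
with equality on $B$. Since $2\lambda\delta\geq\kappa\ell^{2}K$ and $\beta(B)\subseteq\Omega$, the condition (\ref{embedding}) holds.

\medskip\noindent{\bf Step 3 (uniqueness).} Let $\beta=\beta(z)$ be d-stationary. Then $-\pi\in\partial\mathcal{L}(\beta)$ for some $\pi\in\lambda\partial\|\beta\|_{1}-\nabla q_{2}(\beta)$. Assumption \ref{assump} gives $|\pi_{j}|\leq\lambda$ and $\pi_{j}\beta_{j}\geq0$. Hence $\mathcal{L}(0)\geq\mathcal{L}(\beta)+\langle\pi,\beta\rangle\geq\mathcal{L}(\beta)$. Using $\alpha_j<3p$ and (\ref{loss}), we get
\[
\tfrac23\lambda\|\beta-\beta^{*}\|_{1}\leq W(\beta)\leq W(0)+\Phi(0)-\Phi(\beta)\leq\lambda\|\beta^{*}\|_{1}+o(1)\|\beta\|_{1}.
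\]
Thus $\|\beta\|_{1}\leq3(t_{0}+1)$, and $\beta$ is an interior point of $\Omega$. Therefore $\partial\mathcal{L}(\beta)=\partial W(\beta)+\partial\Phi(\beta)$, and stationarity reads
\begin{equation}\label{stationary}
\frac{\lambda d_{j}}{\alpha_{j}}=\pi_{j}+\phi_{j},\qquad d_{j}=2p\sigma_{j}+\sum_{i\neq j}\sigma_{ji},\qquad j=1,\ldots,p.
\end{equation}
Here $\phi\in\partial\Phi(\beta)$, so $\|\phi\|=o(1)$. The numbers $\sigma_{j}$ and $\sigma_{ji}=-\sigma_{ij}$ are subgradients of $|\cdot|$ at $u_{j}$ and at $u_{j}-u_{i}$, respectively.

If $u_{j}\neq0$, then $d_{j}$ has the sign of $u_{j}$ and $|d_{j}|\geq p+1>\alpha_{j}/3$. By (\ref{stationary}), $\pi_{j}$ is then nonzero and has the sign of $u_{j}$. In view of $\pi_{j}\beta_{j}\geq0$, this excludes both $\beta_{j}>\beta_{j}^{*}$ and $\beta_{j}<0$. Hence $0\leq\beta_{j}\leq\beta_{j}^{*}$ for all $j$.

Suppose that $\beta\neq\beta^{*}$, so that $J:=\{j\,|\,u_{j}>0\}$ is nonempty. Since $u_i=0$ for $i\notin J$ and the terms $\sigma_{ji}$ with $i,j\in J$ cancel,
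\[
\sum_{j\in J}d_{j}=2p|J|+|J|(p-|J|)=\alpha_{1}+\cdots+\alpha_{|J|}.
\]
On the other hand, (\ref{stationary}) gives $d_{j}\leq\alpha_{j}+o(1)$. The $\alpha_{j}$ are strictly decreasing integers, so $J=\{1,\ldots,|J|\}$ and $d_{1}=\alpha_{1}+o(1)$. Therefore $\pi_{1}=\lambda+o(1)$. As $\pi_{1}\leq\lambda-\psi'(\beta_{1})$ and $\psi'(t_{0}+\frac12)>0$, we obtain $\beta_{1}<t_{0}+\frac12$. Then $u_{1}>1/(2\alpha_{1})$, whereas $u_{j}=O(\delta)$ for $j\geq2$. Thus $d_{1}=3p-1=\alpha_{1}$ exactly, and (\ref{stationary}) yields
\[
0\leq\psi'(\beta_{1})\leq\lambda-\pi_{1}=\phi_{1}=\kappa\ell(\chi+4-3\varepsilon),
\]
where $\chi$ is the first component of a subgradient of $H^{\circ}$ at $z$.

If $z_{1}<0$, Lemma \ref{lemma-parabola} gives $\chi\leq2-K\leq-6$, which is impossible. In any case $\chi\leq2$, so $\psi'(\beta_{1})\leq\kappa\ell(6-3\varepsilon)$. Since $\psi'$ is nondecreasing and $\psi'(t_{0}+\ell(3-\varepsilon))=\kappa\ell(6-2\varepsilon)+o(\ell)$, it follows that $z_{1}<1-\varepsilon$. We have shown that $z$ lies in the fixed set $[0,1-\varepsilon]\times[0,3p^{2}]^{p-1}$. This contradicts Lemma \ref{lemma-slow}(a).

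Hence $\beta^{*}$ is the only possible d-stationary point. By (\ref{loss}), $g\geq C+W+\Phi$, and the right side is coercive. So $g$ has a global minimizer, which is d-stationary. This proves (a).

\medskip\noindent{\bf Step 4 (slow progress).} By Lemma \ref{lemma-slow}(b), $\beta^{k}=t_{0}e_{1}+o(1)$, uniformly over all sequences in (b) and all $k\leq N$. Also $\beta^{*}=(t_{0}+1)e_{1}+o(1)$. This gives the first two inequalities in (b). All these points lie in $\Omega$, and we have $W(\beta^{k})=\lambda+o(1)$, $W(\beta^{*})=0$ and $\Phi(\beta^{k})-\Phi(\beta^{*})=o(1)$. Therefore
\[
g(\beta^{k})-g(\beta^{*})=\lambda+\lambda t_{0}-\big(\lambda(t_{0}+1)-\psi(t_{0}+1)\big)+o(1)=\psi(t_{0}+1)+o(1)
\]
for $0\leq k\leq N$. Since $\psi(t_{0}+1)>0$, the third inequality follows.
\end{proof}

Theorems \ref{thm-upper}(a) and \ref{thm-low} prove (\ref{main}). For instance, $n=2000$ and $p=8$ give $N=1921^{8}/4>10^{25}$.

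\begin{remark}
Suppose that an estimate $\|\beta^{k}-\beta^{*}\|\leq\mu\theta^{k}$ holds for $k\geq k_{0}$, as in Theorem 4.3(b) of \cite{TWJ}. On the data of Theorem \ref{thm-low}, either $k_{0}>\lfloor N\rfloor$ or $\mu\theta^{\lfloor N\rfloor}\geq1-\eta$. Hence $k_{0}$, $\log\mu$ and $1/(1-\theta)$ cannot all be bounded by polynomials in $n$ and $p$, even for orthogonal designs. Any stopping test that is passed within the first $N$ iterations returns a point at distance at least $1-\eta$ from the only d-stationary point.

The slowness comes from the loss. With the least squares loss $\frac{1}{2n}\|X\beta-b\|^2$ and $X^{T}X=nI_{p}$, a step of the DC algorithm soft-thresholds $X^{T}b/n+\nabla q_{2}(\beta^{k})$. This map is a contraction, with factor $1/(a-1)$ for SCAD and $1/a$ for MCP.
\end{remark}

The same data are also hard for every method that moves downhill along line segments, however it chooses its directions.

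\begin{corollary}
Take the data of Theorem \ref{thm-low}. Let $\{\beta^{k}\}$ be any sequence such that $F(\beta^{0})\leq\min F+\zeta$ and $g$ is nonincreasing along each segment from $\beta^{k}$ to $\beta^{k+1}$. Then the inequalities in Theorem \ref{thm-low}(b) hold for all $k\leq N/n^{2}$.
\end{corollary}
\begin{proof}
The $\nu$ affine functions of Section \ref{sec:upper} cut each segment into at most $\nu+1\leq n^{2}$ pieces on which $F$ is affine. On such a piece $[\tilde\beta,\beta]$ we have $S(\beta;\tilde\beta)-g(\tilde\beta)=g'(\tilde\beta;\beta-\tilde\beta)\leq0$. By Lemma \ref{lemma-MM}(a), the endpoints of the pieces form an MM sequence, and Theorem \ref{thm-low} applies to it.
\end{proof}

\begin{remark}
For SCAD and MCP the valley need not be short, if one gives up the prescribed Gram matrix and the uniqueness claim. Indeed, the proof of Lemma \ref{lemma-slow} uses $\ell\downarrow0$ only through (\ref{qlimit}) and $\zeta/\ell^{2}\to0$. Here $\psi$ is quadratic on $[t_{0},a\lambda]$, so both remain true for the fixed value $\ell=(a\lambda-t_{0})/3$ as $\delta,\zeta\downarrow0$. To obtain (\ref{embedding}), apply Lemma \ref{lemma-data} to $n(n-1)$ times $\kappa\ell^{2}[H(z)+(4-3\varepsilon)z_{1}]-\lambda\langle\one,\beta\rangle$. This takes $(2m+2)(2p-1)\leq n-2$ observations. The first coefficient then starts near $t_0+2\ell$ and needs more than $N$ iterations to reach $t_0+(3-\varepsilon)\ell$, and no iterate with $k\leq N$ is d-stationary.
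\end{remark}

\subsection{The complexity analysis for $p\geq n$}
When there are many features, it is cheaper to produce the kinks of $P_{M}$ with features than with observations.

\begin{theorem}\label{thm-high}
Let $p\geq n\geq20$, and let $\Sigma\succeq0$ be a $p\times p$ matrix of rank at most $n/2-2$. There exist $\zeta>0$ and data $(X,b)$ with $X^{T}\one=0$ such that the following statements hold.
\begin{enumerate}[(a)]
\item The matrix $X^{T}X/n-\Sigma$ is positive semidefinite, and its entries are at most $24\lambda^{2}$ in absolute value.
\item In every MM sequence with $F(\beta^{0})\leq\min F+\zeta$, no iterate $\beta^{k}$ with $k\leq\frac14(10p/n)^{\lfloor n/20\rfloor}$ is d-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $s=\lfloor n/20\rfloor$, $M=\lfloor p/(2s)\rfloor-3\geq7$ and $\varepsilon=(2M-1)^{-s}$. Then
\[
2M-1\geq20p/n-9\geq10p/n,\qquad(2s-1)(M+2)\leq p-s .
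\]
Divide the indices $s+1,\ldots,p$ into $2s-1$ groups of size at least $M+2$, one for each occurrence of $P_{M}$ in (\ref{H0}). Give each such index $i$ a label $k_{i}\in\{-1,\ldots,M\}$, in such a way that every label occurs in every group.

Consider an occurrence $P_{M}(x)$, where $x$ is a linear function of $z_{1},\ldots,z_{s}$, and let $I$ be its group. Replace this occurrence by $\sum_{i\in I}k_{i}^{2}z_{i}$, and impose the equations
\[
\sum_{i\in I}z_{i}=1,\qquad\sum_{i\in I}k_{i}z_{i}=x .
\]
This turns $H_{0}$ into a linear function $H_{1}$ on $\R^{p}$. Let $B$ be defined by these $4s-2$ equations, by $z\geq0$, and by $z_{j}\leq1$ for $j\leq s$. Then $B\subseteq[0,1]^{p}$. On $B$, Jensen's inequality gives $\sum_{i\in I}k_{i}^{2}z_{i}=\sum_{i\in I}P(k_{i})z_{i}\geq P(x)$. For every $x\in[-1,M]$, equality is attained by weights on two consecutive labels. By Lemma \ref{lemma-parabola}, we have $H_{1}(z)\geq z_{1}^{2}$ on $B$, and $H_1$ satisfies Definition \ref{def-valley}(ii).

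Let $V(z)$ be the sum of the absolute violations of the constraints defining $B$. By Hoffman's theorem \cite{Hoffman1952}, $\dist(z,B)$ is at most a constant multiple of $V(z)$. Since $H_{1}(z)-z_{1}^{2}$ is Lipschitz continuous on $\{|z_1|\leq1\}$, the pair $(B,H)$ with $H:=H_{1}+KV$ is an $\varepsilon$-valley for large $K$. Put $H^{\circ}:=H-K\sum_{j\geq2}(z_{j})_{-}$, and define $\Phi$ by (\ref{Phi}).

Only $5s-1$ violations remain in $H^{\circ}$. Hence $n(n-1)\big(\Phi(\beta)-\lambda\langle\one,\beta\rangle\big)$ is represented, up to a constant, by $5s-1$ blocks of size $2$ with linear parts $o(1)$ and by a linear term with $v=-n(n-1)\lambda\one+o(1)$. We have $n_{0}\geq n/2$. Apply Lemma \ref{lemma-data} with $\Gamma=n\Sigma$ and $\Omega=\beta(B)$. The matrix $X^{T}X/n-\Sigma$ is positive semidefinite, and each of its entries tends to
\[
\frac{3\lambda^{2}n(n-1)^{2}}{n_{0}(n_{0}^{2}-1)}\leq24\lambda^{2}\,\frac{(n-1)^{2}}{n^{2}-4}<24\lambda^{2}.
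\]
This proves (a) for small $\ell$. For $|z_{1}|\leq1$ we have
\[
\lambda\|\beta(z)\|_{1}-\lambda\langle\one,\beta(z)\rangle=2\lambda\delta\sum_{j\geq2}(z_{j})_{-}\geq\kappa\ell^{2}K\sum_{j\geq2}(z_{j})_{-},
\]
and both sides vanish on $B$. So (\ref{embedding}) holds, and (b) follows from Lemma \ref{lemma-slow} with $\mathcal{Z}=U$.
\end{proof}

\begin{remark}
One may take for $\Sigma$ the normalized Gram matrix of any design with $\lfloor n/2\rfloor-2$ rows, for example a Gaussian one. By (a), every restricted eigenvalue of $X^{T}X/n$ is at least the corresponding one of $\Sigma$. If $p\geq n^{1+c}$ for a fixed $c>0$, Theorems \ref{thm-upper}(b) and \ref{thm-high} show that the shortest MM sequence from a minimizer of $F$ to a d-stationary point has length $p^{\Theta(n)}$ in the worst case.
\end{remark}

\section{Conclusion}
\label{sec:Conclusion}
In this paper, we have examined how far the convergence theory of the PPMM algorithm can be improved for the regularizers of Assumption \ref{assump}. With exact subproblems and suitable proximal parameters, asymptotic convergence can be strengthened to termination within $O(n^{2p})$ iterations for fixed $p$. After an accurate first stage this order is attained for all proximal parameters, even with an orthogonal design and a unique d-stationary point. Our bounds do not match when $p$ is proportional to $n$. For $p=\lfloor n/24\rfloor$, they place $T(n,p)$ between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, and we leave this gap open.

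\end{document}
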